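# Competing with Offline Leximin in a Sequence of Collective Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that decides repeatedly must usually settle each decision before its later preferences are known. We ask what fraction of the worst-off utility under offline leximin an online mechanism can guarantee, up to an additive loss that is sublinear in the number of rounds. For every finite domain of valuations with a common maximum, we show that the best fraction tends to the value of a linear program as the number of agents $n$ grows. This value is guaranteed by a randomized mechanism that has no memory and reads one ballot per round. With Borda valuations over $m$ candidates, the limit is exactly $m/(2m-1)$. We also determine how the Borda ratio depends on $n$. When the number of rounds is known, it equals $\frac12+\frac1{4\Gamma-2}$, where $\Gamma=(1+o(1))\,m\,(1-e^{-(\log_2 n)/(2m)})$ as $n\to\infty$, uniformly in $m$. With two candidates and $n$ divisible by four, it is exactly $(2n-2)/(3n-4)$.

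## 1 Introduction

Many groups face the same kind of decision again and again. Consider a reading club whose members rank a shortlist of books every month. If all the rankings were available in January, a member who will be outvoted in the autumn could be favored in the spring. In practice, the spring books are chosen first, and the club cannot tell who will need such a favor.

Kahana and Hazon [11] study this situation through proportionality. Their Max-Possible-Prop ($MPP$) property asks for the largest attainable fraction of the proportional share, and a normalized offline leximin mechanism satisfies it. With Borda valuations, they prove that online leximin comes within one Borda point of the proportional share, and that no online mechanism satisfies $MPP$.

That impossibility uses two rounds, so it does not tell us what is lost in the long run. Moreover, offline leximin does not stop at the proportional share. It maximizes the utility of the worst-off agent even when this utility is many times her share. We thus ask: *what fraction of this utility can be guaranteed online, over a long sequence of decisions?*

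With Borda valuations, one half is easy, since a uniformly random candidate gives every agent half of her maximal value in expectation. Even so, the online versions of leximin, round-robin and maximum Nash welfare can fall to $2/n$ (Example 1).

We make three contributions. First, we find the limit of the best ratio as $n\to\infty$, for every finite domain of valuations with a common maximum. In this limit, nothing is gained by remembering the past, knowing the number of rounds, or reading more than one ballot per round. For valuations that come from a scoring rule, the limit is attained by a strategyproof randomized mechanism.

Second, we compute the limit for Borda and $k$-approval valuations. For Borda, the optimal mechanism follows a random dictator with probability $1/(2m-1)$, and otherwise picks a candidate uniformly.

Third, we show that for Borda valuations this limit needs exponentially many agents in $m$ to set in. With fewer agents, a mechanism that uses the history does better, and we give bounds that match asymptotically throughout the transition. Table 1 lists the results.

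| Valuations | Regime | Best ratio | Mechanism uses the number of rounds |
|---|---|---|---|
| Finite domain $D$, common maximum | $n\to\infty$ | LP value $\sigma(D)$ | no |
| $k$-approval | $n\to\infty$ | $\max\{\frac km,\frac{2k}{m+k^2}\}$ | no |
| Borda, fixed $m$ | $n\to\infty$ | $\frac m{2m-1}$ | no |
| Borda, $m=2$ | $n$ divisible by 4 | $\frac{2n-2}{3n-4}$ | no |
| Borda, $m/\log n\to\infty$ | $n\to\infty$ | $\frac12+\frac{1+o(1)}{2\log_2n}$ | no |
| Borda, any $m=m(n)$ | $n\to\infty$ | Theorem 12 | yes |

*Table 1: Optimal ratios, up to a sublinear additive loss.*

## 2 Related Works

Conitzer et al. [4] introduce public decision-making, and Freeman et al. [7] study an online version with the Nash welfare objective. The closest work to ours is that of Kahana and Hazon [11], from which we take the model, the leximin benchmark and the Borda restriction. They also suggest studying general scoring rules.

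In voting, the setting is known as perpetual or temporal voting [14]. Elkind et al. [5] study the offline complexity of egalitarian welfare with approval ballots. For public chores, Elkind et al. [6] prove an $\Omega(\log n)$ lower bound for minimizing the largest disutility online, and they note that ratios for disutility do not transfer to utility. Kozachinskiy et al. [13] bound dissatisfaction when conflicts are limited. Gafni and Golan [8] study maximin shares with two candidates, and Hazon et al. [9] study group representation with ranked ballots. For private goods, Kawase and Sumita [12] show that the optimal asymptotic max-min ratio against an adversary is $1/n$. We are not aware of earlier tight ratios for the domains studied here.

We use several known ideas. The rounding in Lemma 1 is the method of pessimistic estimators [15]. Our linear program resembles Roughgarden's smoothness condition, which is likewise tight [16]. Repeatedly halving a set of agents is the adversary of Azar et al. [2], and exponential weights are standard in online load balancing [1]. Our way of storing the weights was suggested by finite-horizon maximal inequalities for martingales [10].

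## 3 Definitions

There is a set $N$ of $n\ge2$ agents, a set $C=\{c_1,\dots,c_m\}$ of $m\ge2$ candidates, and $T$ rounds. A *domain* $D$ is a finite nonempty set of functions $C\to[0,1]$, each with maximum $1$. In round $t$, agent $i$ reports a valuation $v_i^t\in D$. An outcome $\boldsymbol o=(o^1,\dots,o^T)\in C^T$ gives her utility $u_i(\boldsymbol o)=\sum_tv_i^t(o^t)$. Her *loss* from candidate $c$ is $\ell_i^t(c)=1-v_i^t(c)$.

A *scoring domain* consists of all permutations of a vector $1=s_1\ge\dots\ge s_m\ge0$. In the $k$-approval domain, $k$ scores are $1$ and the rest are $0$. In the *Borda domain* $B_m$, the scores are $s_j=(m-j)/R$, where $R=m-1$ throughout.

An online mechanism chooses $o^t$ after seeing the valuations of rounds $1,\dots,t$. It knows $n$, $D$ and $T$, and it is *horizon-free* if it does not use $T$. A *lottery* is a distribution on $C$, and we extend valuations and losses to lotteries by expectation. A *lottery mechanism* chooses a lottery $p^t$ online, and gives agent $i$ utility $\sum_tv_i^t(p^t)$. Every randomized online mechanism induces a lottery mechanism with the same expected utilities, by taking the distribution of each $o^t$.

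## 4 The Fairness Benchmark

Let $OPT=\max_{\boldsymbol o}\min_iu_i(\boldsymbol o)$. This is the worst-off utility under offline leximin.

**Definition 4.1.** A mechanism is *$r$-competitive* if there is a function $f(T)=o(T)$ such that, on every instance, every agent receives at least $r\cdot OPT-f(T)$. We denote by $\rho(n,D)$ the supremum of such $r$ over deterministic online mechanisms.

Every agent's proportional share is $T/n$, so attaining $OPT$ means satisfying $\alpha$-$Prop$ with the largest possible $\alpha$. The definition of $MPP$ in [11] considers only $\alpha\le1$. We remove this cap, since under it round-robin is already asymptotically optimal. Some additive term is necessary: in the two-round example of [11], every deterministic mechanism can be forced to give an agent $0$ while $OPT=1$.

Note that $\rho(n,D)\le1$. In addition, $\rho(n,D)$ is non-increasing in $n$, since agents can be duplicated.

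**Example 1.** Consider Borda valuations with $m=n+1$. In every round, agent $i$ ranks $c_i$ last and $c_m$ second to last. Online leximin, which greedily maximizes the sorted vector of accumulated utilities, always chooses $c_m$. Every agent receives $T/n$, whereas cycling through the candidates gives $T/2-O(m)$.

Now let $m=2$, and let agent 1 always oppose all the others. Round-robin gives her at most $\lceil T/n\rceil$. Once the utilities are positive, greedy Nash welfare favors her only if $1+1/u_1\ge(1+1/u_2)^{n-1}$, which implies $(n-1)u_1\le u_2$. It thus gives her at most $T/n+O(1)$, whereas $OPT=\lfloor T/2\rfloor$.

## 5 Mechanisms

We first show that it suffices to design lottery mechanisms.

**Lemma 1.** *Any online sequence of lotteries can be rounded deterministically, online and without knowing $T$, so that each agent's utility drops by at most $3\sqrt{T\ln n}$.*

*Proof.* Split the rounds into blocks of lengths $1,2,4,\dots$. In a block of length $B$, let $\eta=\sqrt{8\ln n/B}$, and let $\delta_i$ be the sum of $v_i^t(p^t)-v_i^t(o^t)$ over the block so far. Choose $o^t$ to minimize $\sum_ie^{\eta\delta_i}$. By Hoeffding's lemma, drawing $o^t$ from $p^t$ multiplies this sum by at most $e^{\eta^2/8}$ in expectation, and the minimizer does no worse. Thus $\delta_i\le\frac{\ln n}\eta+\frac{B\eta}8=\sqrt{B\ln n/2}$ throughout the block. Summing over the powers of two $B\le T$ gives the bound. ∎

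Hence $\rho(n,D)$ is the same for deterministic, randomized and lottery mechanisms. All our negative results use the next observation.

**Lemma 2.** *Suppose that for arbitrarily large $T$ there is a random instance, together with a random agent $i^*$, such that $\mathbb E[OPT]\ge hT>0$ and every lottery mechanism has $\mathbb E[u_{i^*}]\le gT$. Then $\rho(n,D)\le g/h$.*

*Proof.* Take expectations in $u_{i^*}\ge r\cdot OPT-f(T)$, divide by $T$, and let $T\to\infty$. ∎

**Definition 5.1.** A *single-ballot mechanism* is given by a lottery $p_a$ for each $a\in D$. In each round it samples an agent uniformly, and uses $p_a$ if she reports $a$.

## 6 General Domains

Let $\sigma(D)$ be the maximum of $\beta+\mu$, over $\beta,\mu\ge0$ and lotteries $(p_a)_{a\in D}$, subject to
$$b(p_a)\ \ge\ \beta\,b(c)+\mu\,a(c)\qquad\text{for all }a,b\in D,\ c\in C.\tag{6.1}$$
This linear program is feasible, and its value is at most $1$. Intuitively, $a$ is the sampled ballot, $b$ is the ballot of an arbitrary agent, and $c$ is the unknown offline choice.

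**Theorem 3.** *For every domain $D$ and every $n$, some single-ballot mechanism gives each agent an expected utility of at least $\sigma(D)\cdot OPT$. Moreover, $\lim_{n\to\infty}\rho(n,D)=\sigma(D)$.*

*Proof.* Take an optimal solution of the program, and an outcome $\boldsymbol o$ that attains $OPT$. Apply (6.1) with $b=v_i^t$, $a=v_j^t$ and $c=o^t$. Averaging over $j$ and summing over $t$, agent $i$ receives at least
$$\beta u_i(\boldsymbol o)+\frac\mu n\sum_ju_j(\boldsymbol o)\ \ge\ \sigma(D)\cdot OPT.$$

For the converse, duality gives numbers $y(a,b,c)\ge0$ such that
$$\sum_{a,b,c}y(a,b,c)\,b(c)\ge1,\qquad\sum_{a,b,c}y(a,b,c)\,a(c)\ge1,\qquad\sum_a\max_{c'}\sum_{b,c}y(a,b,c)\,b(c')=\sigma(D).$$
Let $h=1/\sum y$, and draw a triple $(a,b,e)$ with probability $h\,y(a,b,e)$. Then $\mathbb E[b(e)]\ge h$ and $\mathbb E[a(e)]\ge h$. On the other hand, $\mathbb E[b(p)]\le h\sigma(D)$ for every lottery $p$ that depends only on $a$.

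Draw $d$ independent triples $(a_j,b_j,e_j)$. The agents are the words $x\in D^d$, and there are $d$ phases of $L$ rounds each. Throughout phase $j$, agent $x$ reports $x_j$ if $(x_1,\dots,x_{j-1})=(b_1,\dots,b_{j-1})$, and reports $a_j$ otherwise. Let $i^*=(b_1,\dots,b_d)$.

The input up to the end of phase $j$ is determined by the earlier triples and by $a_j$, while $i^*$ reports $b_j$. Conditioning on the earlier triples, her expected value in each round is at most $h\sigma(D)$.

Now consider the outcome that chooses $e_j$ in phase $j$. Suppose that an agent first differs from $i^*$ at position $j_0$, and set $j_0=d$ for $i^*$ herself. She receives $b_j(e_j)$ per round for $j<j_0$, and $a_j(e_j)$ per round for $j>j_0$. Each of these values has variance at most $1/4$. By Doob's $L^2$ inequality, the largest deviation of a prefix sum of $(b_j(e_j))_j$ from its mean has expectation at most $\sqrt d$. The same holds for the suffix sums of $(a_j(e_j))_j$. Thus
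$$\mathbb E[OPT]\ge L\big((d-1)h-2\sqrt d\big).$$
By Lemma 2, for large $d$ and all $n\ge|D|^d$,
$$\rho(n,D)\le\frac{dh}{(d-1)h-2\sqrt d}\,\sigma(D).$$
Letting $d\to\infty$ completes the proof. ∎

### 6.1 Scoring Domains

A *point-voting scheme* [3] samples an agent uniformly and elects her $j$-th ranked candidate with probability $p_j$, where $p_1\ge\dots\ge p_m$. Repeating it in every round is strategyproof in expectation, since a truthful report places the larger probabilities on the better candidates.

**Theorem 4.** *For every scoring domain, the mechanism in Theorem 3 can be taken to be a point-voting scheme.*

*Proof.* Identify the candidates with the positions of the score vector $s$, and let $p=p_s$ in an optimal solution. Suppose that $j<j'$ and $p_j<p_{j'}$, and let $p'$ be $p$ with these entries swapped. We show that $p'$ satisfies (6.1) for $a=s$.

Given $b$, let $b'$ be $b$ with the same entries swapped, so that $b(p')=b'(p)$. The constraints of $b'$ give those of $b$ for $c\notin\{j,j'\}$. They also give $b(p')\ge\beta b(j')+\mu s_j$. This covers $c=j'$, and it covers $c=j$ when $b(j)\le b(j')$. If $b(j)>b(j')$, then $b(p')\ge b(p)$, which covers $c=j$.

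We may therefore sort $p$. Since the domain is closed under permutations, permuting $p$ gives a feasible $p_a$ for every $a$. ∎

**Theorem 5.** *For $k$-approval with $1\le k<m$, $\sigma=\max\{k/m,\ 2k/(m+k^2)\}$.*

*Proof.* By symmetry, it suffices to consider one ballot $a$. We view ballots as sets. Then (6.1) says that $b(p_a)\ge\beta+\mu$ if $b$ meets $a$, and $b(p_a)\ge\max\{\beta,\mu\}$ otherwise.

Suppose that $k^2\ge m$. The uniform lottery attains $k/m$. For the converse, draw $|a\cap b|$ from $\{\lfloor k^2/m\rfloor,\lceil k^2/m\rceil\}$ with mean $k^2/m$, and draw $b$ uniformly given this size. Both sizes lie between $\max\{1,2k-m\}$ and $k$, so such a $b$ exists and meets $a$. Every candidate belongs to $b$ with probability $k/m$. Thus $\sigma\le\mathbb E[b(p_a)]=k/m$.

Suppose that $k^2<m$, so $2k\le m$. Let $x$ and $y$ be the average probabilities inside and outside $a$. Averaging over ballots disjoint from $a$ gives $ky\ge\sigma/2$. Averaging over ballots that meet $a$ once gives $x+(k-1)y\ge\sigma$. Hence
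$$1=k\big(x+(k-1)y\big)+(m-k^2)y\ \ge\ \sigma\cdot\frac{m+k^2}{2k}.$$
Equality is attained with $\beta=\mu=\frac k{m+k^2}$, by giving probability $\frac{k+1}{m+k^2}$ to each candidate in $a$ and $\frac1{m+k^2}$ to each other candidate. ∎

That is, when $k\ge\sqrt m$ and $n\to\infty$, no online mechanism has a better ratio than the one that ignores the ballots.

## 7 Borda Valuations

We begin with a mechanism that reads only one top choice.

**Theorem 6.** *For all $n$ and $m$, $\rho(n,B_m)\ge m/(2m-1)$.*

*Proof.* Let $\beta=1/(2m-1)$ and $\mu=R\beta$, so $\beta+2\mu=1$. Let $p_a$ choose the top candidate $\hat c$ of $a$ with probability $\beta$, and a uniform candidate otherwise. Then $b(p_a)=\beta b(\hat c)+\mu$, which gives (6.1) for $c=\hat c$. For any other $c$, we have $\beta b(c)+\mu a(c)\le\beta+\mu(1-1/R)=\mu$. Theorem 3 and Lemma 1 now apply. ∎

Since the ratio exceeds $1/2$, we can define $\Gamma=\Gamma(n,m)$ by
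$$\rho(n,B_m)=\frac\Gamma{2\Gamma-1}=\frac12+\frac1{4\Gamma-2}.$$
A smaller $\Gamma$ is better, and Theorem 6 gives $1\le\Gamma\le m$.

**Theorem 7.** *Let $d=\lfloor\log_2n\rfloor$ and $\theta=1-\frac1{2R}$. Then $\Gamma(n,m)\ge m-R\,\theta^{d-1}$. In particular, $\lim_{n\to\infty}\rho(n,B_m)=m/(2m-1)$.*

*Proof.* Let the agents be the words in $\{1,2\}^d$, and draw $i^*$ uniformly. There are $d$ phases. Phase $j<d$ has $L\theta^{d-1-j}$ rounds and phase $d$ has $2L$ rounds, where $L$ makes all these numbers even integers. Thus $T=2LG$, where $G=m-R\theta^{d-1}$.

Let $A_1$ be a ranking with $c_1$ first and $c_2$ last, and let $A_2$ be its reverse. An agent $x$ is *active* in phase $j$ if her first $j-1$ letters agree with those of $i^*$. An active agent reports $A_{x_j}$. An inactive agent puts $c_1,c_2$ in her top two positions, with $c_1$ first in odd rounds and $c_2$ first in even rounds.

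The input up to the end of phase $j$ is independent of the letter $i^*_j$, and the values of any candidate under $A_1$ and $A_2$ sum to $1$. Thus $\mathbb E[u_{i^*}]=T/2$.

Offline, choose the top candidate of $i^*$ in each phase $j<d$. In phase $d$, choose $c_1$ in odd rounds and $c_2$ in even rounds. The two agents who are active in phase $d$ lose $L$ there, and nothing earlier. Now take an agent who first differs from $i^*$ at position $j<d$. She loses $1$ per round in phase $j$, an average of $1-\theta$ per round in phases $j+1,\dots,d-1$, and nothing elsewhere. Her total loss is
$$L\theta^{d-1-j}+L(1-\theta^{d-1-j})=L.$$
Hence $OPT\ge T-L$, and Lemma 2 gives $\rho\le G/(2G-1)$. ∎

### 7.1 Two Candidates

**Theorem 8.** *For every $n$, $\rho(n,B_2)\ge\frac{2n-2}{3n-4}$. Equality holds when $n$ is divisible by $4$.*

*Proof.* Follow the agents in a unanimous round. In any other round, give a candidate with $k$ supporters probability $\frac{n+k-2}{3n-4}$. The two probabilities sum to $1$. For every agent $i$ and candidate $c$,
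$$(3n-4)\,v_i^t(p^t)\ \ge\ (n-1)\,v_i^t(c)+\sum_{j\ne i}v_j^t(c).$$
Indeed, in a unanimous round this follows from $3n-4\ge2n-2$. Otherwise, if the favorite of $i$ has $k$ supporters, the left side is $n+k-2$ and the right side is $n+k-2$ or $n-k$. Summing along an optimal outcome gives the first claim.

Now split the agents into $P=n/2$ pairs, where $P$ is even. In the first $(P-1)L$ rounds partners agree, and every set of $P/2$ pairs appears equally often as the set of supporters of $c_1$. Any two pairs then disagree in exactly $PL/2$ rounds.

Next, draw a pair uniformly, and let $i^*$ be a uniform member of it. In the last $PL$ rounds, the first member of this pair always prefers $c_1$ and the second always prefers $c_2$. All the other agents alternate together between $c_1$ and $c_2$.

The first part is independent of $i^*$, and the second reveals only her pair, so $\mathbb E[u_{i^*}]=T/2=(n-1)L/2$. Offline, follow the drawn pair in the first part and the other agents in the second. Every agent loses $PL/2$, so $OPT\ge(3n-4)L/4$. Lemma 2 gives the second claim. ∎

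### 7.2 Many Candidates

When $m$ is much larger than $\log n$, Theorem 7 gives only about $\frac12\log_2n$ as a lower bound on $\Gamma$. We now match this bound, including its constant.

Let $\Lambda_t$ be the smallest possible maximal loss of an agent over rounds $1,\dots,t$, when the lotteries are chosen offline. It is known in round $t$, and it is non-decreasing. Moreover, $\Lambda_t\le t/2$ and $OPT\le T-\Lambda_T$. Intuitively, the next procedure lifts every agent above one half when $\Lambda_t$ is small.

**The surplus procedure.** The parameters are $\varepsilon\in(0,1/8]$, an integer $k_0\ge1$, and caps $\gamma_t\in(0,\varepsilon]$, which may be chosen online. Let $q=2/(1+4\varepsilon)$.

Set $k_t=k_{t-1}$ if $\Lambda_t\le k_{t-1}$, and $k_t=\lceil(1+\varepsilon)\Lambda_t\rceil$ otherwise. Thus
$$\Lambda_t\le k_t\le(1+\varepsilon)(\Lambda_t+k_0).\tag{7.1}$$
A *stage* is a maximal run of rounds with the same $k_t$, which we call its *size*. Consecutive sizes grow by a factor of at least $1+\varepsilon$.

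In a stage of size $k$, each agent $i$ holds $k$ positive weights. Let $Y_i$ be their geometric mean, and let $\Phi=\sum_iY_i$. Initially all weights are $1$. When a later stage begins, all the weights of agent $i$ are set to $Y_i+\Phi/n$.

In round $t$, let $M_i$ be the smallest weight of agent $i$. Choose a lottery $p^t$ and real numbers $x_i^t$ that solve
$$\min\ \sum_iM_i\,q^{1-x_i}\qquad\text{subject to}\qquad x_i\le1,\quad v_i^t(p)\ge\tfrac12+\gamma_tx_i\quad(i\in N).\tag{7.2}$$
The minimum exists, since the best $x_i$ is a continuous function of $p$. Then replace the weight $M_i$ by $M_i'=M_iq^{1-x_i^t}\ge M_i$.

**Lemma 9.** *For every agent $i$ and every $J\ge1$ up to the number of stages,*
$$\sum_{t\text{ in the last }J\text{ stages}}\frac{1-x_i^t}{k_t}\ \le\ \log_qn+J\log_q\frac1\varepsilon.$$

*Proof.* We first consider one round. Program (7.2) is convex and has linear constraints. After scaling, its Karush–Kuhn–Tucker conditions give multipliers $w_i$ such that:

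1. $0\le w_i\le M_i'$, and $w_i=M_i'$ whenever $x_i^t<1$;
2. $w_i\,(v_i^t(p^t)-\frac12)=\gamma_tw_ix_i^t$;
3. $p^t$ maximizes $\sum_iw_iv_i^t(p)$ over all lotteries $p$.

The uniform lottery gives everyone $1/2$, so (2) and (3) imply $\sum_iw_ix_i^t\ge0$. By (1), $M_i'-M_i=w_i(1-q^{x_i^t-1})$, where both sides vanish if $x_i^t=1$. Using $q^x\ge1+x\ln q$, we get
$$\sum_i(M_i'-M_i)\le\Big(1-\frac1q\Big)\sum_iw_i=\Big(\frac12-2\varepsilon\Big)\sum_iw_i.\tag{7.3}$$
In addition, $\gamma_tx_i^t\le\varepsilon$, so by (2) and (3) every lottery $p$ satisfies
$$\sum_iw_i\,\ell_i^t(p)\ge\Big(\frac12-\varepsilon\Big)\sum_iw_i.\tag{7.4}$$

Next, consider a stage of size $k$. Let $S_0$ and $S_1$ be the sums of all weights at its start and end, and let $W$ be the sum of all its multipliers. By (7.3), $S_1\le S_0+(\frac12-2\varepsilon)W$.

By (7.1), there are offline lotteries $p_*^t$ under which each agent loses at most $k$ during the stage. Each round replaces her smallest weight by one at least as large. Her final weights are therefore the $k$ largest among her initial weights and her values $M_i'$. Her losses lie in $[0,1]$ and sum to at most $k$, and $w_i\le M_i'$. Hence the sum of $w_i\ell_i^t(p_*^t)$ over the stage is at most the sum of her final weights. Together with (7.4), this gives $(\frac12-\varepsilon)W\le S_1$.

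The two bounds imply $\varepsilon W\le S_0$, and thus $S_1\le S_0/(2\varepsilon)$. At the start of the stage $k\Phi=S_0$, and at its end $k\Phi\le S_1$ by the AM–GM inequality. So a stage multiplies $\Phi$ by at most $1/(2\varepsilon)$, and a reset multiplies it by $2$.

Finally, let $\Phi_0$ be the value of $\Phi$ at the start of the first of the last $J$ stages, after any reset. At that time $Y_i\ge\Phi_0/(2n)$. At the end, $Y_i\le\Phi\le\Phi_0\varepsilon^{-J}/2$. Round $t$ multiplies $Y_i$ by $q^{(1-x_i^t)/k_t}$, and resets do not decrease it. Taking logarithms proves the lemma. ∎

From now on, let
$$K=\log_2n,\qquad\varepsilon=2/\sqrt K,\qquad H=K+K^{3/4}.$$
We have $\log_qn=K+O(\sqrt K)$. Therefore, whenever $J=O(\sqrt K\log K)$ and $n$ is large enough,
$$(1+\varepsilon)\Big(\log_qn+J\log_q\frac1\varepsilon\Big)\le H.\tag{7.5}$$
Below, "large $n$" means that $n$ exceeds an absolute constant, which depends on neither $m$ nor $T$.

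**Theorem 10.** *For large $n$ and every $m$, some horizon-free mechanism is $\big(\frac12+\frac1{2H-2}\big)$-competitive with Borda valuations. Thus $\Gamma(n,m)\le H/2$.*

*Proof.* Run the surplus procedure with $k_0=1$ and the constant cap $\gamma=1/(2H-2)\le\varepsilon$. Let $k^{(J)}$ be the size of the $J$-th stage from the end, or $0$ if there is no such stage. Multiply the inequality of Lemma 9 by $k^{(J)}-k^{(J+1)}$, and sum over $J$. Since $\sum_Jk^{(J)}\le(1+1/\varepsilon)k_T$, we get
$$\sum_t(1-x_i^t)\le k_T\Big(\log_qn+\big(1+\tfrac1\varepsilon\big)\log_q\tfrac1\varepsilon\Big)\le H(\Lambda_T+1),$$
where the last step uses (7.1) and (7.5). As $\gamma H=\frac12+\gamma$, agent $i$ receives at least
$$\tfrac T2+\gamma\sum_tx_i^t\ \ge\ \big(\tfrac12+\gamma\big)(T-\Lambda_T-1)\ \ge\ \big(\tfrac12+\gamma\big)(OPT-1).$$
Lemma 1 makes the mechanism deterministic. ∎

### 7.3 Any Number of Candidates

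When $m$ has the same order as $\log n$, neither of the previous guarantees matches Theorem 7. We thus combine the two ideas. The surplus procedure does well if $\Lambda_t$ stays small for a long time. If instead $\Lambda_t$ grows early, it identifies agents who have already used up much of the loss that an optimal solution allows them. That solution must mostly follow their later top choices, so they are good dictators.

**Theorem 11.** *For large $n$ and every $m$,*
$$\Gamma(n,m)\le G:=\frac{m\,(1-e^{-H/(2R)})}{1-\varepsilon}.$$
*The mechanism uses $T$.*

*Proof.* Since $H\ge2$ and $1-e^{-1/R}\ge1/m$, we have $G\ge1$. Let $r=G/(2G-1)\le1$.

We first fix the parameters. Let $\lambda_t=\lambda_1+\frac{t-1}{2R}$, where $\lambda_1>0$ is chosen so that $\sum_{t=1}^T1/\lambda_t=H$. Let $\pi_t=g/(R\lambda_t^2)$, where $g$ is chosen so that $\sum_{t=1}^T\pi_t=r/m\le1/2$. As $\lambda_t$ is increasing, we have $\lambda_T\ge T/H$ and $\sum_t\lambda_t^{-2}\ge H/\lambda_T$. The latter gives $g\le\lambda_T/H$.

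Run the surplus procedure with $k_0=\lceil\varepsilon\lambda_T\rceil$ and $\gamma_t=2(1+\varepsilon)g/k_t$. These caps are allowed, since $\gamma_t\le4/(\varepsilon H)\le\varepsilon$. By (7.1), $k_T/k_0=O(H/\varepsilon)$. There are therefore $O(\sqrt K\log K)$ stages, and (7.5) applies.

By the minimax theorem, for each $\tau$ there is a distribution $z_\tau$ on the agents whose average loss in rounds $1,\dots,\tau$ is at least $\Lambda_\tau$ under every sequence of lotteries. It depends only on these rounds. In round $t$, the mechanism uses:

- the lottery of the surplus procedure, with probability $1/2$;
- the top candidate of an agent drawn from $z_\tau$, with probability $\pi_\tau$, for each $\tau<t$;
- the uniform lottery, with the remaining probability.

Fix an agent $i$. We bound the contribution of each part to $u_i-T/2$. The uniform part contributes $0$.

By Lemma 9, (7.1) and (7.5), the surplus procedure contributes at least
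$$(1+\varepsilon)g\sum_t\frac{x_i^t}{k_t}\ \ge\ g\sum_t\frac1{\Lambda_t+k_0}-gH.$$
Using $1/y\ge2/\lambda_t-y/\lambda_t^2$ and $H=\sum_t1/\lambda_t$, this is at least
$$\sum_t\pi_t\,R\,(\lambda_t-\Lambda_t-k_0).\tag{7.6}$$

For the dictators, let $\hat c$ be the top candidate of agent $j$ in round $t$. Every candidate $c$ satisfies
$$\ell_i^t(\hat c)\le\ell_i^t(c)+R\,\ell_j^t(c),$$
since $R\,\ell_j^t(c)\ge1$ when $c\ne\hat c$. Average this inequality over $j\sim z_\tau$, and over $c$ drawn from offline lotteries that attain $\Lambda_T$. Under those lotteries, the $z_\tau$-average loss after round $\tau$ is at most $\Lambda_T-\Lambda_\tau$. So following $z_\tau$ in rounds $\tau+1,\dots,T$ gives agent $i$ a loss of at most $m\Lambda_T-R\Lambda_\tau$. Since $(T-\tau)/2=R(\lambda_T-\lambda_\tau)$, the dictators contribute at least
$$\sum_\tau\pi_\tau\big(R\,(\lambda_T-\lambda_\tau+\Lambda_\tau)-m\Lambda_T\big).\tag{7.7}$$

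When we add (7.6) and (7.7), the terms $\lambda_t-\Lambda_t$ cancel, leaving
$$u_i\ \ge\ \frac T2+r\Big(\frac Rm(\lambda_T-k_0)-\Lambda_T\Big).$$

It remains to bound $\lambda_T$. Comparing the sum with an integral gives $H\ge2R\ln(\lambda_{T+1}/\lambda_1)$. Hence
$$\frac T{2R}=\lambda_{T+1}-\lambda_1\le\lambda_{T+1}\big(1-e^{-H/(2R)}\big).$$
Since $\lambda_T-k_0\ge(1-\varepsilon)\lambda_{T+1}-2$, we get $\frac Rm(\lambda_T-k_0)\ge\frac T{2G}-2$. Finally, $\frac12+\frac r{2G}=r$, and thus
$$u_i\ge r(T-\Lambda_T)-2\ge r\cdot OPT-2.$$
Lemma 1 makes the mechanism deterministic. ∎

We can now combine the bounds.

**Theorem 12.** *As $n\to\infty$, uniformly over all $m\ge2$,*
$$\Gamma(n,m)=(1+o(1))\;m\Big(1-e^{-(\log_2n)/(2m)}\Big).$$
*In addition, $\rho(n,B_m)=\frac12+\Theta\big(\frac1m+\frac1{\log n}\big)$ for all $n,m\ge2$.*

*Proof.* Let $F(x)=m(1-e^{-x/(2m)})$. This function is concave and $F(0)=0$, so $F(cx)\le cF(x)$ for $c\ge1$. By Theorem 7,
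$$\Gamma\ge m-Re^{-(K-2)/(2R)}\ge F(K-2)\ge(1-2/K)\,F(K).$$
If $m\le\sqrt K$, Theorem 6 gives $\Gamma\le m\le F(K)/(1-e^{-\sqrt K/2})$. If $m>\sqrt K$, Theorem 11 gives
$$\Gamma\le\frac{F(Hm/R)}{1-\varepsilon}\le\frac HK\cdot\frac mR\cdot\frac{F(K)}{1-\varepsilon}.$$
Both upper bounds are $(1+o(1))F(K)$, uniformly in $m$.

For large $n$, the second claim follows from $F(K)=\Theta(\min\{m,K\})$. For the finitely many remaining $n$, monotonicity in $n$ and Theorem 10 give $1\le\Gamma=O(1)$. ∎

If $m/\log n\to\infty$, the formula gives $\Gamma=(\frac12+o(1))\log_2n$, which Theorem 10 attains. If $m/\log n\to0$, it gives $\Gamma=(1+o(1))m$, which Theorem 6 attains. In both regimes, horizon-free mechanisms suffice.

## 8 Conclusions and Future Work

We measured how much of the worst-off utility under offline leximin can be guaranteed online in the long run. With a fixed finite domain and a growing number of agents, the answer is the value of a linear program, and one sampled ballot per round attains it. With Borda valuations this value is $m/(2m-1)$. For a given number of agents, the advantage over one half is governed by the smaller of $m$ and $\log n$.

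Two questions remain open. The mechanism of Theorem 11 uses $T$, and we do not know whether its guarantee is possible without it when $m=\Theta(\log n)$. In addition, our exact values for a fixed number of agents concern only two candidates. It would be interesting to find the exact ratio for a small group with more candidates, starting with two agents.
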